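# Convolution models with compact support for multivariate geostatistics: lower bounds in even dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** Convolving $m$ kernels with one white noise yields a valid $m$-variate covariance. In odd dimensions, truncated polynomial kernels give entries that are piecewise Laurent polynomials in the distance. Porcu, Daley, Buhmann and Bevilacqua found the method prohibitive in the plane. We show that there is an obstruction which no choice of real kernels removes. In every even dimension, a compactly supported isotropic covariance with such entries, whose components satisfy no linear differential relation, requires $m$ independent white noises. It requires $m+1$ if $m$ is odd and the kernels have compact support. Both bounds are attained. In any dimension, $m+1$ noises and radial kernels of half the range suffice for a compactly supported isotropic covariance that is a positive semidefinite matrix at every lag. Finally, we express the planar convolutions of Askey functions with positive integer exponents and a common radius through five fixed functions. We prove that these convolutions are neither elementary nor finite sums of single integrals of algebraic functions.

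**Keywords** Askey function · Convolution root · Cross-covariance · Differential Galois theory · Splines

## 1 Introduction

Compactly supported covariances lead to sparse kriging systems, and they are most convenient when each entry is given by a short formula. For a vector-valued random field (RF), the entries must also fit together into a positive definite matrix-valued mapping. Kernel convolution guarantees this, but the resulting integrals still have to be evaluated. The relevant earlier work is as follows.

1. *Kernel convolution.* The method was developed by Ver Hoef and Barry (1998) and Gaspari and Cohn (1999). Porcu et al. (2013) apply it to Askey functions with a single white noise. They obtain piecewise polynomials in $\mathbb R$ and piecewise polynomials divided by the distance in $\mathbb R^3$. For $\mathbb R^2$ they give neither a formula nor an impossibility result.
2. *Scale mixtures.* The same paper builds multivariate Askey and Buhmann models by mixing. Extensions are due to Daley et al. (2015) and Emery and Alegría (2022).
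3. *Convolution roots.* Extending Boas and Kac (1945), Ehm et al. (2004) characterize the scalar radial covariances with a convolution root of half the range, in terms of the complex zeros of their Fourier transforms. They show that nonnegative ones always have a complex radial root. This is the closest precedent for our results.
4. *Radial splines.* The piecewise polynomials of Wendland (1995) exist in all dimensions. In even dimensions they miss the Sobolev spaces of integer order (Schaback 2011), a first indication that parity matters.

We ask whether better kernels, or a few more noises, could give the plane what is available in $\mathbb R$ and $\mathbb R^3$. Theorems 1 and 2 show that they cannot. For spline covariances with $m$ differentially unrelated components, one noise can suffice in odd dimensions, whereas $m$ are needed in even dimensions, and $2\lceil m/2\rceil$ if the kernels have compact support. Theorem 3 gives the complementary upper bound $m+1$ for a class containing the Askey scale mixtures. Theorem 5 carries out the planar computation for integer exponents and a common radius, and shows that a double integral necessarily remains.

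Section 2 fixes notation. Section 3 contains the bounds on the number of noises, and Sect. 4 treats Askey kernels in the plane. The proofs are in the Appendix.

## 2 Notation and background

Let $\Phi_d^m$ be the class of continuous mappings $\boldsymbol\varphi$ from $[0,\infty)$ to the real symmetric $m\times m$ matrices such that $\mathbf C(x)=\boldsymbol\varphi(\|x\|)$ is the covariance of a Gaussian RF $\mathbf Z=(Z_1,\dots,Z_m)$ on $\mathbb R^d$. *Throughout, $\boldsymbol\varphi$ has compact support.* The transform
$$\mathbf F(\omega)=\int_{\mathbb R^d}\mathbf C(x)\cos(\omega x_1)\,dx$$
is even and entire, and is positive semidefinite for real $\omega$. The Fourier transform of $\mathbf C$ is the integrable function $\mathbf F(\|\xi\|)$. The Askey function $\psi_\nu(t)=(1-t)_+^\nu$ belongs to $\Phi_d^1$ when $\nu\ge(d+1)/2$.

### 2.1 Convolution models

A *convolution model with $r$ noises* is a representation
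$$\mathbf C(x)=\int_{\mathbb R^d}\mathbf K(x+y)\mathbf K(y)^\top dy, \tag{1}$$
where $\mathbf K$ is an $m\times r$ matrix of real functions in $L^2(\mathbb R^d)$, not necessarily radial. Thus $\mathbf Z$ is a moving average of $r$ independent white noises on $\mathbb R^d$. The construction of Porcu et al. (2013, Sect. 4) has $r=1$.

Write $N$ for the least $r$ in (1), and $N_c\le\infty$ for the least $r$ when $\mathbf K$ must have compact support, of any size. Equation (1) says that $\mathbf F(\|\xi\|)=\widehat{\mathbf K}(\xi)\widehat{\mathbf K}(-\xi)^\top$. Since $\mathbf F$ can be factorized measurably,
$$N=\max_{\omega\in\mathbb R}\operatorname{rank}\mathbf F(\omega).$$

A vector $p$ of real polynomials is a *relation* if $\mathbf F(\omega)p(\omega^2)\equiv0$. Equivalently, $\sum_i p_i(-\Delta)Z_i=0$ in the sense of distributions. The *differential rank* $\delta$ is $m$ minus the largest number of relations that are linearly independent over the rational functions. Hence $N\le\delta\le m$, and $\delta=m$ unless the components are tied by an exact differential equation.

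### 2.2 Radial splines

We call $\boldsymbol\varphi$ *piecewise smooth* if there are knots $0=a_0<a_1<\dots<a_n$ such that $\boldsymbol\varphi$ vanishes beyond $a_n$ and is $C^\infty$ on each closed interval $[a_{j-1},a_j]$. It is *piecewise analytic* if each piece extends analytically to a neighbourhood of its closed interval. It is a *Laurent spline* if the entries of each piece are polynomials in $t$ and $1/t$. The first piece of a Laurent spline is bounded, and hence polynomial.

Askey functions with integer exponents, Wendland's polynomials, the spherical model and the Gaspari–Cohn function are Laurent splines.

For piecewise smooth $\boldsymbol\varphi$, the odd derivatives at the origin define the formal series
$$\mathbf A(\omega)=\sum_{k\text{ odd}}\gamma_k\,\boldsymbol\varphi^{(k)}(0)\,\omega^{-d-k},\qquad \gamma_k=\frac{2^{k+d}\pi^{d/2}\Gamma(\frac{k+d}2)}{k!\,\Gamma(-\frac k2)}. \tag{2}$$
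Its rank is taken over the field of formal Laurent series in $1/\omega$.

## 3 The number of noises in a convolution model

### 3.1 Lower bounds

The first result allows arbitrary square integrable kernels.

**Theorem 1** *Let $d$ be even and let $\boldsymbol\varphi\in\Phi_d^m$ be piecewise smooth.*

*(a) We have $N\ge\operatorname{rank}\mathbf A$.*

*(b) If $\boldsymbol\varphi$ is piecewise analytic with a polynomial first piece, in particular if it is a Laurent spline, then $N=\delta=\operatorname{rank}\mathbf A$.*

Compactly supported kernels meet a further obstruction.

**Theorem 2** *Let $d$ be even.*

*(a) If $\varphi\in\Phi_d^1$ is piecewise smooth and $N_c=1$, then $\varphi$ is $C^\infty$ on $(0,\infty)$. In particular, no nonzero piecewise analytic radial function is the autocorrelation of a real compactly supported kernel.*

*(b) If $\boldsymbol\varphi\in\Phi_d^m$ is a Laurent spline, then $N_c\ge2\lceil\delta/2\rceil$.*

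Thus, with one noise and compactly supported kernels, not even one diagonal entry can be a nonzero Laurent spline.

The following example shows the contrast with odd dimensions. Let $d$ be even, and let $C_{ij}$ be the convolution in $\mathbb R^{d+1}$ of the cones $\psi_1(\|x\|/i)$ and $\psi_1(\|x\|/j)$, for $1\le i,j\le m$. In bipolar coordinates, $\varphi_{ij}(t)$ is a constant multiple of
$$t^{1-d}\iint_{|u-v|\le t\le u+v}\psi_1(u/i)\,\psi_1(v/j)\,uv\,\big[((u+v)^2-t^2)(t^2-(u-v)^2)\big]^{d/2-1}du\,dv.$$
The integral is that of a polynomial over a polygon whose vertices are piecewise affine in $t$. So $\boldsymbol\varphi$ is a Laurent spline.

It has $\delta=m$ both in $\mathbb R^{d+1}$ and in $\mathbb R^d$. Indeed, let $j$ be the last index with $p_j\ne0$ in a relation. Then $p_j(-\Delta)C_{1j}=0$ for $\|x\|>j$, so $C_{1j}$ is analytic there by ellipticity. This is impossible, since it is positive for $\|x\|<j+1$ and zero beyond.

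Hence the same mapping $\boldsymbol\varphi$ has $N_c=1$ in $\mathbb R^{d+1}$ and $N=m$ in $\mathbb R^d$. Restriction to a hyperplane preserves validity, but raises the number of noises from one to $m$.

Piecewise smoothness cannot be dropped from Theorem 2(a). The circular covariance is the planar autocorrelation of a disc, and it vanishes at its range with exponent $3/2$.

### 3.2 Constructions that attain the bounds

**Theorem 3** *Let $d\ge1$ and $\boldsymbol\varphi\in\Phi_d^m$. Suppose that the matrix $\boldsymbol\varphi(t)$ is positive semidefinite for every $t$, and that $\varphi_{ii}$ vanishes beyond $R_i$. Then (1) holds with $r=m+1$ and real radial kernels, those in row $i$ being supported in the ball of radius $R_i/2$.*

The hypothesis holds for every compactly supported mixture of nonnegative scalar covariances with positive semidefinite matrix weights. The Askey scale mixtures are therefore convolution models too. For $m=1$ the theorem is due to Ehm et al. (2004). Our proof uses a factorization of matrix polynomials due to Leep and to Blekherman et al. (2019).

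**Corollary 4** *Let $d$ be even.*

*(a) For an integer $\nu\ge(d+1)/2$, the model $\psi_\nu\mathbf I_m$ has $N=m$ and $N_c=2\lceil m/2\rceil$.*

*(b) Let $[c_{ij}\psi_{\nu_{ij}}]\in\Phi_d^m$ have positive integer exponents and be positive semidefinite at every lag, and let $[c_{ij}\nu_{ij}]$ be nonsingular. If $m$ is odd, or if $\nu_{11}$ is smaller than all the other exponents, then $N_c=m+1$.*

So neither Theorem 2(b) nor Theorem 3 can be improved, for any $m$.

## 4 Convolved Askey functions in the plane

Let $P$ and $Q$ be real polynomials. For $x\in\mathbb R^2$ with $t=\|x\|<2$, let $\Omega$ be the intersection of the unit discs centred at $0$ and $x$, and put
$$C(t)=\int_\Omega P(\|y\|)\,Q(\|x-y\|)\,dy.$$
Askey kernels correspond to $P(u)=(1-u)^\nu$ and $Q(u)=(1-u)^\mu$. For integers $k\ge0$ define
$$I_k(t)=\int_0^{\arccos(t/2)}(1+t^2-2t\cos\phi)^{(k-1)/2}d\phi,\qquad \Lambda(t)=4\int_t^2 I_0(\tau)\frac{d\tau}{\tau}.$$
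Then $I_1=\arccos(t/2)$, while $I_0$ and $I_2$ are incomplete elliptic integrals of the first and second kinds.

By an *abelian integral* we mean a function $t\mapsto\int_{\alpha(t)}^{\beta(t)}R(t,s)\,ds$, where $R,\alpha,\beta$ are algebraic, the path varies continuously and the integral converges. This includes every algebraic multiple of an elliptic integral with algebraic arguments.

**Theorem 5** *(a) On $(0,2)\setminus\{1\}$, the function $C$ is a linear combination, with polynomial coefficients, of $\sqrt{4-t^2}$, $I_0$, $I_1$, $I_2$ and $\Lambda$.*

*(b) If $P$ or $Q$ is an even polynomial, then $C$ is a finite sum of abelian integrals on each of $(0,1)$ and $(1,2)$.*

*(c) If neither is even, then on no subinterval of $(0,2)$ is $C$ elementary or a finite sum of abelian integrals. This applies to all Askey kernels with integers $\nu,\mu\ge1$.*

The coefficients in (a) are given by the recurrences (6) and (7) below. For two cones, which give the planar counterpart of the Gaspari–Cohn function, they yield
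$$C(t)=\frac23I_1-\frac{13}{72}t\sqrt{4-t^2}+\frac{(1-t^2)(28-37t^2)}{288}I_0-\frac{124+55t^2}{288}I_2+\frac{t^4}{64}\Lambda.$$
By (a), one table of $\Lambda$ and standard elliptic integrals suffice for all integer exponents. By (c), the term in $\Lambda$ never disappears.

## Appendix

### Three lemmas

Write $\deg$ for the highest power of $\omega$ in a formal series, with $\deg0=-\infty$. In Lemmas A and B, $d$ is even and $\boldsymbol\varphi\in\Phi_d^m$ is piecewise smooth.

**Lemma A** *There are formal power series $\mathbf B_c$ in $1/\omega$, for $c=\pm a_1,\dots,\pm a_n$, with $\mathbf B_{-c}=\overline{\mathbf B}_c$, such that*
$$\mathbf F(\omega)\sim\mathbf A(\omega)+\omega^{-1/2}\sum_c e^{ic\omega}\mathbf B_c(\omega). \tag{3}$$
*The expansion holds to every order as $\operatorname{Re}\omega\to\infty$ in any region $|\operatorname{Im}\omega|\le L\log\operatorname{Re}\omega$. If the first derivative of an entry to jump at $a_j$ has order $q$, then the coefficient of $e^{ia_j\omega}$ in that entry has exact order $\omega^{-q-(d+1)/2}$.*

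*Proof.* Separate the origin from the other knots by a smooth radial cut-off $\chi$. In the stated regions all the exponentials involved are polynomially bounded. Hence sufficiently smooth compactly supported remainders contribute $O(|\omega|^{-M})$, for any prescribed $M$.

Near the origin use Taylor's formula. The function $h=\chi\|x\|^k$ is smooth for even $k$. For odd $k$ we have $x\cdot\nabla h-kh\in C_c^\infty$, so $(\omega^{d+k}\widehat h)'$ decreases rapidly. The limit of $\omega^{d+k}\widehat h$ is the constant $k!\gamma_k$ in the distributional transform of $\|x\|^k$. This gives $\mathbf A$.

Away from the origin use
$$\mathbf F(\omega)=(2\pi)^{d/2}\omega^{1-d/2}\int_0^\infty\boldsymbol\varphi(t)\,t^{d/2}J_{d/2-1}(\omega t)\,dt. \tag{4}$$
Hankel's expansion produces terms $\omega^{(1-d)/2-l}e^{\pm i\omega t}$ with integers $l\ge0$. Repeated integration by parts on each piece gives the other terms of (3) and their leading orders. ∎

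The point of (3) is that $\mathbf A$ contains only odd powers of $\omega$, while the oscillating terms contain only non-integer powers.

**Lemma B** *For every vector $v$ of real Laurent polynomials in $\omega$ and every $c$, we have $\deg(v^\top\mathbf B_cv)\le\deg(v^\top\mathbf Av)$.*

*Proof.* Otherwise, as the degrees are integers, the oscillating terms strictly dominate. Then $v^\top\mathbf Fv=\omega^s(T(\omega)+o(1))$ on the positive axis, where $T$ is a nonzero real trigonometric sum with no constant term. Since $T$ is almost periodic with mean zero, $\liminf T<0$. This contradicts $v^\top\mathbf Fv\ge0$. ∎

The next lemma adapts to determinants the use of complex zeros in Ehm et al. (2004).

**Lemma C** *Let $d\ge2$, and let (1) hold with $r=m$ and compactly supported kernels. If $\det\mathbf F\not\equiv0$, then all its zeros in $\mathbb C\setminus\{0\}$ have even order.*

*Proof.* Write $\det\mathbf F(\omega)=g(\omega^2)$ and $\kappa=\det\widehat{\mathbf K}$. Both $g$ and $\kappa$ are entire, and $g(\zeta\cdot\zeta)=\kappa(\zeta)\kappa(-\zeta)$ on $\mathbb C^d$. For $\lambda\ne0$ the quadric $\zeta\cdot\zeta=\lambda$ is smooth, connected and invariant under $\zeta\mapsto-\zeta$. The two factors therefore vanish to the same order along it. ∎

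### Proofs of the lower bounds

*Proof of Theorem 1.* (a) Let $q=\operatorname{rank}\mathbf A$. The matrix $\omega\mathbf A$ is symmetric over the field $\mathbb R((\omega^{-2}))$. Diagonalizing it gives $\mathbf A$-orthogonal vectors $v_1,\dots,v_q$ such that each $v_i^\top\mathbf Av_i$ has odd degree. Multiply each $v_i$ by a suitable constant and integer power of $\omega$, and truncate it far enough. We obtain vectors of Laurent polynomials with
$$[v_i^\top\mathbf Av_j]_{i,j=1}^q=\omega^{-1}\operatorname{diag}(\pm1)+O(\omega^{-2}).$$
Apply Lemma B to $v_i$ and $v_i+v_j$ and polarize. The oscillating part of $v_i^\top\mathbf Fv_j$ is then $O(\omega^{-3/2})$. So $\omega[v_i^\top\mathbf Fv_j]$ has a nonsingular limit, and $N\ge q$.

(b) Now $\omega\mathbf A$ is a rational function of $\omega^2$, so it has $m-q$ independent polynomial null vectors $p(\omega^2)$. For each of them, Lemmas A and B show that $p^\top\mathbf Fp$ decreases rapidly. Its inverse transform
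$$\sum_{i,j}p_i(-\Delta)p_j(-\Delta)C_{ij}$$
is therefore $C^\infty$. It is also radial, vanishes beyond $a_n$, and its pieces extend analytically across the positive knots. Working inwards from $a_n$, we find that it vanishes identically.

Thus $p^\top\mathbf Fp=0$, and $\mathbf Fp=0$ by positive semidefiniteness. Hence $\delta\le q\le N\le\delta$. ∎

*Proof of Theorem 2(a).* Suppose that $\varphi$ is not $C^\infty$ at some positive knot, so that some $B_c\ne0$. By Lemma B, $A\ne0$, and for every $c>0$ with $B_c\ne0$ the number
$$s_c=\deg A-\deg B_c+\tfrac12$$
is half a positive odd integer. Let $L=\min s_c/c$, and let $S$ be the set of $c$ attaining this minimum.

Put $x_l=4\pi Ll$ and $\omega=x_l-iL\log x_l+z$. By (3), as $l\to\infty$, the quotient of $F(\omega)$ by the leading term of $A(\omega)$ converges, locally uniformly in $z$, to
$$1+\sum_{c\in S}\beta_cX^{2s_c},\qquad X=e^{iz/(2L)},\quad\beta_c\ne0.$$
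This polynomial in $X$ has odd degree and constant term $1$. It therefore has a nonzero root of odd multiplicity. By Hurwitz's theorem, $F$ has an odd number of zeros, counted with multiplicity, in a disc far from the origin. This contradicts Lemma C.

Finally, a compactly supported piecewise analytic function that is $C^\infty$ on $(0,\infty)$ vanishes. ∎

*Proof of Theorem 2(b).* By Theorem 1, $N_c\ge N=\delta$. We assume $N_c=\delta\ge1$ and prove that $\delta$ is even. Choose a principal minor $f\not\equiv0$ of $\mathbf F$ of order $\delta$. By Lemma C, applied to the corresponding components, its nonzero zeros have even order.

*Step 1: $f$ is a form of degree $\delta$ in Bessel functions and their integrals.* Let $H^+=\frac12H_0^{(1)}$ and $H^-=\frac12H_0^{(2)}$, so that $J_0=H^++H^-$. Let $U^\pm$ and $V^\pm$ be the primitives of $H^\pm(y)$ and $H^\pm(y)/y$ that vanish at $+\infty$. For $1\le j\le n$ put
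$$\theta_j^\pm=(H^\pm,(H^\pm)',U^\pm,V^\pm)(a_j\omega),\qquad\theta_j=(0,0,1,0)+\theta_j^++\theta_j^-.$$
The entries of $\theta_j$ are $J_0$, $-J_1$, $\int_0^yJ_0$ and a primitive of $J_0(y)/y$, evaluated at $y=a_j\omega$.

By (4) and the Bessel recurrence, each entry of $\mathbf F$ is a $\mathbb C(\omega)$-linear combination of integrals of $y^qJ_0$ and $y^qJ_1$ from $a_{j-1}\omega$ to $a_j\omega$. Here $q\in\mathbb Z$, and $q\ge1$ on the first interval. The identities
$$\int y^qJ_1=-y^qJ_0+q\int y^{q-1}J_0,\qquad\int y^qJ_0=y^qJ_1-(q-1)\int y^{q-1}J_1$$
reduce these to boundary terms, $\int J_0$ and $\int J_0/y$. On the first interval, $\int J_0/y$ does not occur and the boundary terms at $0$ vanish. So the entries of $\mathbf F$ are linear forms in $\theta=(\theta_1,\dots,\theta_n)$. Consequently $f=\Psi(\theta)$, with $\Psi$ homogeneous of degree $\delta$ over $\mathbb C(\omega)$.

*Step 2: the algebraic relations.* Let $\mathcal R=\mathbb C(\omega)[\theta^+,\theta^-]$, with fraction field $\mathcal L$. We claim that all relations among the $8n$ generators follow from the $n$ Wronskian identities
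$$\theta_{j1}^+\theta_{j2}^--\theta_{j2}^+\theta_{j1}^-=\kappa_j/\omega,\qquad\kappa_j\in\mathbb C\setminus\{0\}. \tag{5}$$
These define an irreducible variety of dimension $7n$. It suffices to show that $\mathcal L$ has transcendence degree $7n$ over $\mathbb C(\omega)$.

We use two classical theorems, both in Kolchin (1968). By Siegel's theorem, since the $a_j^2$ are distinct and nonzero, the field $\mathcal L_0$ generated by the $H^\pm(a_j\omega)$ and their derivatives has transcendence degree $3n$ and differential Galois group $\mathrm{SL}_2(\mathbb C)^n$. By Ostrowski's theorem, primitives of elements of $\mathcal L_0$ are algebraically independent over $\mathcal L_0$ unless a nontrivial constant linear combination of them lies in $\mathcal L_0$.

Suppose that the latter happens for our $4n$ primitives. The constant combinations of the $H^\pm(a_j\omega)$ and $H^\pm(a_j\omega)/\omega$ having a primitive in $\mathcal L_0$ then form a nonzero representation of $\mathrm{SL}_2(\mathbb C)^n$. An irreducible subrepresentation consists of the functions $(\alpha+\beta/y)H(y)$. Here $y=a_j\omega$ for one $j$, the pair $(\alpha,\beta)\ne0$ is fixed, and $H$ ranges over the solutions of Bessel's equation of order zero.

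By complete reducibility, the primitive can be chosen linearly and equivariantly in $H$. Write it as $RH+SH'$, by solving for $R$ and $S$ at $H=H^\pm$. Then $R$ and $S$ are Galois invariant, and hence rational. Differentiating, with $S=-yT$, gives $R=yT'$ and
$$(yT')'+yT=\alpha+\beta/y.$$
A pole of $T$ would give the left side a pole of order at least two. A nonzero polynomial $T$ would make it a nonconstant polynomial. So $T=0$ and $\alpha=\beta=0$, a contradiction. The claim follows.

*Step 3: extracting a square root.* This step is in the spirit of Ritt (1929). Give the entries of $\theta_j^\pm$ weight $\pm a_j$. By Step 2 this grades $\mathcal R$. An element of weight $c$ is $e^{ic\omega}$ times a function with an asymptotic expansion in powers of $\omega^{-1/2}$, uniformly in a right half-plane.

Passing to these expansions is a homomorphism of differential rings. It is injective, because the Picard–Vessiot ring $\mathcal R$ has no nonzero proper differential ideal (van der Put and Singer 2003, Chap. 1).

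Let $c_0$ and $c_1$ be the least and greatest weights in $f$, and let $f_0$ be the component of weight $c_0$. Its expansion is nonzero. So in a suitable half-plane $\Pi=\{\operatorname{Re}\omega\ge x_0\}$, the function $e^{-ic_0\omega}f_0$ and its reciprocal are holomorphic and polynomially bounded.

Write $f/f_0=1+w$. Then $w$ is a finite sum of terms with weights $c\in(0,c_1-c_0]$, each of size $O(|\omega|^Me^{-c\operatorname{Im}\omega})$ in $\Pi$ for some $M$. As its zeros have even order, $1+w$ has a holomorphic square root $G$ in $\Pi$. Choose the one that tends to $1$ along the upper boundary ray.

Put $b=(c_1-c_0)/2$. Let $h\in\mathcal L$ be the finite sum of the terms of weight at most $b$ in the binomial series for $(1+w)^{1/2}$. The weights in this series form a discrete set, so we can choose $b'>b$ below all the omitted ones. Consider
$$e^{-ib'\omega}(G-h),$$
which has exponential type in $\Pi$. It decays exponentially on the upper boundary ray, by the binomial expansion. It does so on the lower ray too, since there $G$ and $h$ are at most polynomial multiples of $e^{b|\operatorname{Im}\omega|}$.

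A function of exponential type in a half-plane that decays exponentially on the boundary is zero (Carlson's theorem; Titchmarsh 1939, §5.8). Thus $f=f_0h^2$ in $\mathcal L$.

*Step 4: the degree is even.* Let $\sigma$ be the automorphism of $\mathcal L$ that multiplies elements of weight $c$ by $e^c$, and put $\eta=\sigma\theta$. Then
$$\Psi(\theta)\Psi(\eta)=f\,\sigma f=e^{c_0}(f_0\,h\,\sigma h)^2$$
is a square in $\mathcal L$.

The pair $(\theta,\eta)$ is obtained from $(\theta^+,\theta^-)$ by an invertible affine change of generators. In these generators (5) reads $\theta_{j1}\eta_{j2}-\theta_{j2}\eta_{j1}=\kappa_j'/\omega$. For an indeterminate $s$, the substitution $(\theta,\eta)\mapsto(\theta+s\eta,\eta)$ preserves these relations. By Step 2 it defines a homomorphism $\mathcal R\to\mathcal R[s]$. Setting $s=0$ shows that it is injective, so it extends to $\mathcal L\to\mathcal L(s)$.

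Therefore $\Psi(\theta+s\eta)\Psi(\eta)$ is a square in $\mathcal L(s)$. It is a polynomial in $s$ of degree $\delta$, with leading coefficient $(\sigma f)^2\ne0$. Hence $\delta$ is even. ∎

### Proofs of the upper bounds

*Proof of Theorem 3.* Every real symmetric $m\times m$ matrix polynomial that is positive semidefinite on $\mathbb R$ equals $\mathbf S\mathbf S^\top$ for a real $m\times(m+1)$ matrix polynomial $\mathbf S$ (Blekherman et al. 2019; Hanselka and Sinn 2019, Corollary 2.8).

Let $T_l$ be the Taylor polynomial of the cosine of degree $4l$. For real $y$ we have $T_l(y)\ge\cos y$ and $T_l(iy)\ge1$. Since $\mathbf C(x)$ is positive semidefinite,
$$\mathbf F_l(\omega)=\int\mathbf C(x)T_l(\omega x_1)\,dx$$
is a matrix polynomial in $\omega^2$ that is positive semidefinite for all real $\omega^2$. Thus $\mathbf F_l=\mathbf S_l\mathbf S_l^\top$, where $\mathbf S_l$ has $m+1$ columns and is a real polynomial in $\omega^2$.

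An entry $g$ in row $i$ of $\mathbf S_l$ is real on both coordinate axes. There it satisfies $g^2\le(\mathbf F_l)_{ii}\le F_{ii}(0)e^{R_i|\omega|}$. Apply the maximum principle to $g^2e^{-R_i(1-\mathrm i)\omega}$ in the first quadrant, where it tends to zero at infinity. By symmetry,
$$|g(\omega)|^2\le F_{ii}(0)\,e^{R_i(|\operatorname{Re}\omega|+|\operatorname{Im}\omega|)},\qquad\omega\in\mathbb C.$$
By Montel's theorem a subsequence of the $\mathbf S_l$ converges to an even entire $\mathbf S$, real on $\mathbb R$, with $\mathbf S\mathbf S^\top=\mathbf F$.

An entry $g$ in row $i$ of $\mathbf S$ obeys the same bound, and also $g^2\le F_{ii}\le F_{ii}(0)$ on $\mathbb R$. The Phragmén–Lindelöf principle in each quadrant gives $|g(\omega)|^2\le F_{ii}(0)e^{R_i|\operatorname{Im}\omega|}$.

The function $g(\sqrt{\zeta\cdot\zeta})$ is entire on $\mathbb C^d$ and square integrable on $\mathbb R^d$, and $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le\|\operatorname{Im}\zeta\|$. By the Paley–Wiener theorem it is the transform of a real radial kernel supported in the ball of radius $R_i/2$. ∎

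*Proof of Corollary 4.* (a) Here $\delta=m$, so Theorems 1 and 2 give $N=m$ and the lower bound on $N_c$. Theorem 3 gives compactly supported radial kernels with $\psi_\nu=k_1*k_1+k_2*k_2$. The kernel matrix
$$\begin{pmatrix}k_1&k_2\\-k_2&k_1\end{pmatrix}$$
generates two independent components from two noises. Use $\lceil m/2\rceil$ such blocks, and discard one row if $m$ is odd.

(b) Theorem 3 gives $N_c\le m+1$. The leading coefficient of $\mathbf A$ is the nonsingular matrix $\mathbf D=-\gamma_1[c_{ij}\nu_{ij}]$, so $N=\delta=m$. For odd $m$, apply Theorem 2(b).

In the other case, Lemma B shows that $\omega^{d+1}\mathbf F(\omega)\to\mathbf D$ on the positive axis, so $\mathbf D$ is positive definite. It also shows that $L=\nu_{11}-(d+1)/2>0$. Along $\omega=2\pi l-iL\log(2\pi l)+z$, Lemma A gives
$$\omega^{d+1}\mathbf F(\omega)\longrightarrow\mathbf D+\beta e^{iz}\operatorname{diag}(1,0,\dots,0),\qquad\beta\ne0,$$
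locally uniformly in $z$. The determinant of the limit is $\det\mathbf D+\beta'e^{iz}$ with $\beta'\ne0$, and it has simple zeros. Hurwitz's theorem and Lemma C exclude $N_c=m$. ∎

### Convolution formulae in $\mathbb R^2$

*Proof of Theorem 5.* Put $u=\|y\|$, $v=\|x-y\|$ and
$$M_{p,q}=M_{q,p}=\int_\Omega u^{p-1}v^{q-1}dy,\qquad p,q\ge0.$$
If $P=\sum P_ku^k$ and $Q=\sum Q_kv^k$, then $C=\sum_{p,q\ge1}P_{p-1}Q_{q-1}M_{p,q}$.

(a) Integrating the $\phi$-derivative of $(1+t^2-2t\cos\phi)^{(k+1)/2}\sin\phi$ gives
$$(k+3)I_{k+4}=2(k+2)(1+t^2)I_{k+2}-(k+1)(1-t^2)^2I_k-2t\sqrt{4-t^2}. \tag{6}$$
Next apply the divergence theorem on $\Omega$ to the field $u^{p-1}v^{q+1}y$, using $2y\cdot(y-x)=u^2+v^2-t^2$. This gives
$$(2p+q+3)M_{p,q+2}+(q+1)M_{p+2,q}=(q+1)t^2M_{p,q}+4I_{q+2}+2I_{p+2}+2(1-t^2)I_p. \tag{7}$$
These identities hold for $p\ge0$ and $k,q\ge-1$, terms with coefficient zero being omitted.

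Equation (6) reduces every $I_k$ to $I_0,I_1,I_2$ and $\sqrt{4-t^2}$. The case $q=-1$ of (7) gives $M_{0,1}$ and $M_{1,1}$. For $p,q\ge0$, equation (7) and its version with $p,q$ interchanged determine $M_{p+2,q}$ and $M_{p,q+2}$ from $M_{p,q}$, since
$$(2p+q+3)(p+2q+3)>(p+1)(q+1).$$

It remains to identify $M_{0,0}$. By scaling, $t^{-p-q}M_{p,q}$ is the corresponding integral for two discs of radius $1/t$ with centres at distance one. Differentiating in the radius and integrating back gives
$$M_{p,q}(t)=2t^{p+q}\int_t^2\frac{I_p(\tau)+I_q(\tau)}{\tau^{p+q+1}}\,d\tau. \tag{8}$$
In particular $M_{0,0}=\Lambda$.

(b) If $Q$ is even, then $Q(v)$ is a polynomial in $y$. The integrand is then a sum of algebraic functions $g(y)$, each homogeneous of some degree $k\ge0$. Since $(k+2)g=\operatorname{div}(gy)$, the integral reduces to integrals of algebraic functions over the two circular arcs bounding $\Omega$.

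(c) We first exhibit a branch of $C$ that contains $\log^2t$. By (8), $C$ is analytic on $(0,1)$ and on $(1,2)$.

For odd $k$, the function $I_k$ is analytic at $1$, and we put $E_k=0$. For even $k$, extending the range of integration to $[0,\pi]$ changes $I_k$ by a function analytic at $1$. With $a=(1-k)/2$, the extended integral equals
$$\pi(1+t)^{k-1}\,{}_2F_1\big(a,\tfrac12;1;4t/(1+t)^2\big).$$
For $t<1$ it also equals $\pi G_k(t)$, where $G_k(t)={}_2F_1(a,a;1;t^2)$.

Apply the logarithmic connection formula (Olver et al. 2010, Eq. 15.8.10). The first expression shows that $I_k-E_k\log|1-t|$ is analytic at $1$, for a single function $E_k$ analytic there. The second identifies it:
$$E_k(t)=-\frac{\pi(1-t^2)^k}{k!\,\Gamma(a)^2}\,{}_2F_1(1-a,1-a;k+1;1-t^2).$$
This solves the same differential equation as $G_k$. Since $\Gamma(a)^2\Gamma(1-a)^2=\pi^2$, it is asymptotic to $(2/\pi)\log t$ at $0$. Hence
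$$E_k(t)=\frac2\pi G_k(t)\log t+\text{a function holomorphic at }0. \tag{9}$$

By (8), $C-D\log|1-t|$ is analytic at $1$, where
$$D(t)=\sum_{p,q\ge1}2P_{p-1}Q_{q-1}\,t^{p+q}\int_t^1\frac{E_p(\tau)+E_q(\tau)}{\tau^{p+q+1}}\,d\tau. \tag{10}$$
So, starting from either interval, $2\pi iD$ is a difference of two analytic continuations of $C$.

For even $k$, the series $G_k$ contains exactly the even powers of $t$, all with positive coefficients. By (9), the $(p,q)$ term of (10) contributes to $\log^2t$ only if $p$ and $q$ are both even. In that case it contributes a strictly negative constant times $P_{p-1}Q_{q-1}t^{p+q}\log^2t$. The contribution from the highest odd-degree terms of $P$ and $Q$ cannot cancel. Therefore
$$D=D_2\log^2t+D_1\log t+D_0,\qquad D_2\not\equiv0, \tag{11}$$
with $D_0,D_1,D_2$ holomorphic at $0$.

*Abelian integrals.* Let $\mathcal T$ denote continuation once around $0$. Every branch of an abelian integral is annihilated by $(\mathcal T^l-1)^2$ for some $l\ge1$. To see this, mark the endpoints and the poles of the differential on the Riemann surface of $R(t,\cdot)$. By stable reduction and the Picard–Lefschetz formula (Arbarello et al. 2011, Chap. X), a power of the local monodromy is a product of Dehn twists about disjoint loops. It changes the path of integration by a combination of these loops, and it fixes the loops.

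Continuations of abelian integrals are again abelian integrals. If $C$ were a finite sum of them on an interval, we would therefore have $(\mathcal T^l-1)^2D=0$ for some $l$. But (11) gives $(\mathcal T^l-1)^2D=2(2\pi il)^2D_2\ne0$.

*Elementary functions.* Elementary functions are Liouvillian, and Liouvillian functions are closed under differentiation and analytic continuation. So if $C$ were elementary on an interval, then $D$ would be Liouvillian. So would
$$Y=\prod_{j=0}^{J}\Big(t\frac d{dt}-j\Big)D,\qquad J=\deg P+\deg Q+2.$$
The kernel of this operator consists of polynomials, so $Y\ne0$ by (11). The operator removes the integrals in (10), and Gauss's contiguous relations then give $Y=\alpha E_0+\beta E_0'$ with rational $\alpha,\beta$.

The function $E_0$ is a multiple of a complete elliptic integral of the first kind. Its differential equation has Galois group $\mathrm{SL}_2(\mathbb C)$, so it is irreducible and has no nonzero Liouvillian solution (see van der Put and Singer 2003, Sect. 1.5). By irreducibility, $E_0$ is a combination of $Y$ and $Y'$ with rational coefficients. It would thus be Liouvillian, a contradiction. ∎
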